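# The Value of Cost Feedback in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantee of cost-driven representation learning for linear quadratic Gaussian (LQG) control can be improved. In that setting the learner observes the exact cost of the hidden state at every step, and Tian, Zhang, Tedrake and Sra (2026) show that its average cost approaches the LQG optimum. That optimum is taken over policies that ignore past costs. We determine how far below it a policy can go by reading them. With state dimension $d_x$, sensor noise level $\sigma_v$, and the other problem constants fixed, the largest possible improvement is of order
$$\min\{d_x,\ \log(2/\sigma_v)\}.$$
The limit applies to every causal policy, including nonlinear policies that probe the system. In the matching example, one scalar cost per step becomes as useful as the entire state when $\sigma_v\to0$. We also give a criterion for strict improvement, and show that such an improvement can be learned from the same exploratory trajectory. The main technical step is a bound on the joint density of the costs along an adaptively controlled trajectory.

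## 1 Introduction

Reinforcement learning agents use costs in two ways. They train state representations to *predict* costs, as MuZero does (Schrittwieser et al., 2020). They also give past costs to the representation as *inputs*, as is common in recurrent agents (Kapturowski et al., 2019).

Tian et al. (2022, 2026) analyze the first use in LQG control. From one trajectory of $T$ observations, actions and costs, the algorithms of their Part II learn a policy $\hat\pi$ with
$$J(\hat\pi)-J(\pi^*)\le \mathrm{poly}(\text{dimensions},\log T)/T, \tag{1.1}$$
where $J$ is the average cost and $\pi^*$ is the classical LQG controller. Lower bounds for learning LQG control (Ziemann and Sandberg, 2022; Lee et al., 2026) concern how fast such a gap can approach zero.

In the cost-driven setting, however, zero is not the limit. The cost is a measurement of the hidden state, and neither $\hat\pi$ nor $\pi^*$ uses it when acting. How negative can the left side of (1.1) be made with the same signals? Counting measurements does not answer this question. Each cost is a noiseless real number, and the controller influences what it measures.

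Our contributions are the following.

- We prove that every causal policy satisfies $J(\pi)\ge J(\pi^*)-O(\min\{d_x,\log(2/\sigma_v)\})$. At the constant noise level assumed by Tian et al. (2026), the possible improvement is therefore dimension-free.
- We construct systems that attain this bound for every even $d_x$ and every $\sigma_v\le1$. As $\sigma_v\to0$, cost feedback in these systems reaches the optimal cost under full state observation, which can be smaller than $J(\pi^*)$ by any factor.
- We characterize, under a nondegeneracy condition, the systems in which $\pi^*$ can be beaten. In these systems, a learner with the data of Tian et al. (2026) can keep the left side of (1.1) below a negative constant for all large $T$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle a,b\rangle_Q=a^\top Qb$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The function $\psi_\tau$ clips a real number to $[-\tau,\tau]$. It satisfies
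$$|\psi_\tau(a)-b|\le|a-b|+b^2/\tau. \tag{1.2}$$
We use two standard Gaussian facts. The $L^p$ norm of a polynomial of degree at most two in Gaussian variables is at most a constant, depending only on $p$, times its $L^2$ norm (Janson, 1997, Chapter 5). The operator norm of an $n\times k$ standard Gaussian matrix is $O(\sqrt n+\sqrt k)$ in $L^4$ (Vershynin, 2018, Section 4.4).

## 2 Problem setup

Consider the system and cost
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2,$$
with $x_t\in\mathbb R^{d_x}$, $Q\succeq0$, and independent noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$. The objective is $J(\pi)=\limsup_T\frac1T\sum_{t=0}^{T-1}\mathbb E c_t$. The matrix $R$ is known, so observing $c_t$ amounts to observing $s_t:=\|x_t\|_Q^2$.

Let $P$ be the stabilizing solution of the control Riccati equation, and set $\Psi=R+B^\top PB$ and $K=-\Psi^{-1}B^\top PA$. Let $L$ be the stationary Kalman gain and $\bar A=(I-LC)A$. The Kalman filter is
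$$z_{t+1}=Az_t+Bu_t+Li_{t+1},\qquad i_{t+1}=y_{t+1}-C(Az_t+Bu_t). \tag{2.1}$$
The policy $\pi^*$ plays $u_t=Kz_t$. It is optimal among policies that read only observations and actions. Like Tian et al. (2026), we start the filter in steady state. Concretely, $\pi^*$ runs at all negative times.

**Assumption 1.** For constants $\alpha\ge1$, $\rho\in(0,1)$ and $\kappa>0$, and a noise level $\sigma_v\in(0,1]$:

1. $\|A^k\|\le\alpha\rho^k$ and $\|\bar A^k\|\le\alpha\rho^k$ for all $k\ge0$.
2. The matrices $B,C,Q,R,\Sigma_w,\Sigma_v$ have norm at most $\alpha$.
3. The $d_x$-step controllability matrices of $(A,B)$ and $(A,\Sigma_w^{1/2})$, and the $d_x$-step observability matrices of $(A,C)$ and $(A,Q^{1/2})$, have $d_x$th singular value at least $\kappa$.
4. $R\succeq\kappa^2I$ and $\Sigma_v\succeq\sigma_v^2I$.

This is Assumption 1 of Tian et al. (2026), with the stability margin counted among the constants and $\sigma_v$ tracked separately. Both $Q$ and $\Sigma_w$ may be singular. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on $(\alpha,\rho,\kappa)$ only.

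**Definition 1.** A policy is *cost-aware* if each $u_t$, $t\ge0$, is measurable with respect to
$$\mathcal I_t:=\sigma(\zeta,\ y_{\le t},\ u_{<t},\ c_{0:t-1}),$$
where the random seed $\zeta$ is independent of the noises. The *value of cost feedback* is
$$\mathcal V:=J(\pi^*)-\inf_{\pi\text{ cost-aware}}J(\pi)\ \ge 0.$$

The policy may depend on the true model, and $\zeta$ may contain training data. An upper bound on $\mathcal V$ therefore applies to all offline and online learners.

### 2.1 Latent model under cost feedback

Let $\tilde x_t=\sum_{k\ge0}A^kw_{t-1-k}$ and $\tilde y_t=C\tilde x_t+v_t$ be the state and observation under zero input, and let $\mathcal G_t=\sigma(\tilde y_{\le t})$. Then $x_t=\tilde x_t+m_t$, where $m_t$ is a function of past inputs. By induction,
$$\mathcal I_t=\sigma(\zeta,\tilde y_{\le t},s_{0:t-1}),\qquad s_t=\|\tilde x_t+m_t\|_Q^2. \tag{2.2}$$

We define $z_t$ by (2.1) under every policy. By linearity, neither $i_t$ nor $e_t:=x_t-z_t$ depends on the policy. The $i_t$ are the innovations of $\tilde y$, and $e_t=\tilde x_t-\mathbb E[\tilde x_t\mid\mathcal G_t]$ is independent of $\mathcal G_t$. With $\Sigma:=\mathrm{Cov}(e_t)$,
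$$e_{t+1}=\bar Ae_t+(I-LC)w_t-Lv_{t+1},\qquad \mathbb E[e_{t+j}e_t^\top]=\bar A^j\Sigma. \tag{2.3}$$

Let $z_t^*$ be the filter state that $\pi^*$ would produce on the same noise. It is stationary, Gaussian and $\mathcal G_t$-measurable. Put $g_t=u_t-Kz_t$ and $\Delta_t=z_t-z_t^*$. Then
$$z^*_{t+1}=(A+BK)z^*_t+Li_{t+1},\qquad \Delta_{t+1}=(A+BK)\Delta_t+Bg_t,\qquad\Delta_0=0. \tag{2.4}$$
The *cost prediction error* $r_t:=s_t-\|z_t\|_Q^2-\mathrm{tr}(\Sigma Q)$ splits as
$$r_t=r_t^*+2\langle\Delta_t,e_t\rangle_Q,\qquad r_t^*:=2\langle z_t^*,e_t\rangle_Q+\|e_t\|_Q^2-\mathrm{tr}(\Sigma Q). \tag{2.5}$$

## 3 Method

### 3.1 Feeding back the cost prediction error

In cost-driven learning, $r_t$ is the noise term of a quadratic regression. It also carries information about the later filter error, since
$$\mathbb E[e_{t+j}r_t^*\mid\mathcal G_t]=2\bar A^j\Sigma Qz_t^*.$$
Accordingly, define
$$G_j=K\bar A^j\Sigma Q,\qquad f_j=(\mathbb E\|G_jz_t^*\|_\Psi^2)^{1/2},\qquad f=\max_{1\le j\le d_x}f_j.$$

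> **Algorithm 1: Prediction error feedback**
>
> **Input:** a model and a step parameter $\epsilon>0$.
> 1. Run the recursions for $z_t$ and $z_t^*$ in (2.1) and (2.4), and compute $r_t$ from each observed cost.
> 2. If $f=0$, play $u_t=Kz_t$ throughout. Otherwise choose $j$ with $f_j=f$, and set $\eta=\epsilon/d_x$ and $\tau=1/(\eta f)$.
> 3. Play $u_t=Kz_t+\eta\,G_jz^*_{t-j}\,\psi_\tau(r_{t-j})$, omitting the second term for $t<j$.

Suppose now that the learner knows only $R$, the dimensions, and the numbers in Assumption 1. It collects one trajectory of length $T$ with i.i.d. inputs $u_t\sim\mathcal N(0,I)$. With $\bar u_t=[u_{t-1};\dots;u_{t-d_x}]$ and $\bar y_t=[y_t;\dots;y_{t+d_x-1}]$, it computes empirical versions of
$$\mathbb E[\bar y_t\bar u_t^\top],\quad \mathbb E[\bar y_{t+1}\bar u_t^\top],\quad \mathrm{Cov}(s_t,\bar u_t\bar u_t^\top),\quad \mathrm{Cov}(s_t,\bar y_t\bar u_t^\top),\quad \mathbb E[\bar y_{t+1}y_t^\top],\quad \mathbb E[y_ty_t^\top]. \tag{3.1}$$
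It selects a model satisfying Assumption 1 whose stationary moments are nearest to these. Let $\hat\pi_T$ be Algorithm 1 for the selected model, with both recursions started at zero.

### 3.2 A system in which many past costs are useful

Let $x_t=[a_t;b_t]\in\mathbb R^{2n}$ and $u_t=[u_t';u_t'']\in\mathbb R^{2n}$. For $\mu\in(0,1]$, consider
$$\begin{gathered}a_{t+1}=u_t'+w_t',\qquad b_{t+1}=a_t+u_t'',\\ y_t=b_t-\tfrac12a_t+v_t,\qquad c_t=\|b_t\|^2+\mu\|u_t\|^2,\end{gathered} \tag{3.2}$$
where $w_t'\sim\mathcal N(0,I_n)$ and $v_t\sim\mathcal N(0,\sigma_v^2I_n)$.

The sensor has a non-minimum-phase zero, so the filter error in $a_t$ persists as $\sigma_v\to0$. This effect is classical (Kwakernaak and Sivan, 1972). We exploit the fact that the error in $a_{t-l}$, given the observations up to time $t$, is $2^{-l}$ times the error in $a_t$, up to noise of size $\sigma_v$. About $\log(1/\sigma_v)$ old costs thus measure the *current* error, and each is reused at that many time steps.

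## 4 Theoretical guarantees and proofs

Our main result limits every use of the observed costs.

**Theorem 1.** *Under Assumption 1, every cost-aware policy satisfies*
$$J(\pi)-J(\pi^*)\ge-O\big(\min\{d_x,\log(2/\sigma_v)\}\big).$$

The dependence on both parameters is sharp.

**Theorem 2.** *System (3.2) satisfies Assumption 1 with $\alpha=3$, $\rho=1/2$ and $\kappa=\min\{1/2,\sqrt\mu\}$.*

*(a) If $\mu=1$, then $\mathcal V\ge c\min\{d_x,\log(2/\sigma_v)\}$ for all $n\ge1$ and $\sigma_v\in(0,1]$, where $c>0$ is an absolute constant.*

*(b) For fixed $n$ and $\mu$, as $\sigma_v\to0$,*
$$J(\pi^*)\to\frac{n(\mu+3/4)}{1+\mu},\qquad \inf_{\pi\text{ cost-aware}}J(\pi)\to\frac{n\mu}{1+\mu}.$$
*The second limit is the optimal cost under full state observation.*

Strict improvement is not special to this example.

**Theorem 3.** *Under Assumption 1, there is $\epsilon=\epsilon(\alpha,\rho,\kappa)>0$ such that:*

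*(a) $\mathcal V\ge\epsilon f^2/d_x$.*

*(b) If $G_1=\dots=G_{d_x}=0$, then $\mathcal V=0$. Hence, when $\mathrm{Cov}(z_t^*)\succ0$, we have $\mathcal V>0$ if and only if one of these matrices is nonzero.*

*(c) If $f>0$, then almost surely $\limsup_{T\to\infty}J(\hat\pi_T)-J(\pi^*)\le-\epsilon f^2/d_x$.*

For instance, take any number of independent copies of a fixed problem with $f>0$, and reveal only their total cost. Theorems 1 and 3 place $\mathcal V$ between two positive constants, whatever the number of copies.

The obstacle in Theorem 1 is that an exact cost has infinite mutual information with the state. We bound instead what the costs reveal about a *noisy copy* of the state trajectory. The costs can be predicted to within about $\sqrt{d_x}$. We show that even given the noisy copy and all observations, they remain spread over a width of order $\sigma_v^2\sqrt{d_x}$ per step. The dimension cancels in the ratio of these widths.

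### 4.1 Proposition on the performance difference

**Proposition 1.** *The norms of $P$, $K$, $\Psi$, $\Psi^{-1}$, $\Sigma$ and $\mathrm{Cov}(z_t^*)$ are $O(1)$, as is $\sum_k\|(A+BK)^k\|$. Also $\|r_t^*\|_{L^2}=O(\sqrt{d_x})$. If a cost-aware policy has $J(\pi)<\infty$, then*
$$\liminf_TV_T\le J(\pi^*)-J(\pi)\le\limsup_TV_T,$$
*where*
$$V_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[2\langle g_t,Ke_t\rangle_\Psi-\|g_t\|_\Psi^2\big].$$

*Proof.* Comparison with zero control gives $P\preceq\sum_k(A^k)^\top QA^k$, which bounds $P$ and $\Psi$. Also $\Psi\succeq\kappa^2I$.

For $\xi_k=(A+BK)^k\xi$ we have $\sum_k\|K\xi_k\|_R^2\le\|\xi\|_P^2$, which bounds $K$. Since $\xi_k$ is the response of the stable pair $(A,B)$ to the inputs $K\xi_k$, it follows that $\sum_k\|\xi_k\|^2=O(\|\xi\|^2)$. This sum is a Lyapunov function comparable to $\|\xi\|^2$, and it decreases by $\|\xi\|^2$ in one step. Hence $\|(A+BK)^k\|$ decays geometrically, with constants depending only on $(\alpha,\rho,\kappa)$.

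Both $\Sigma$ and $\mathrm{Cov}(Li_t)$ are dominated by $\mathrm{Cov}(\tilde x_t)$, which has norm $O(1)$. Then (2.4) bounds $\mathrm{Cov}(z^*_t)$, and
$$\mathbb E(r_t^*)^2=4\,\mathrm{tr}(Q\Sigma Q\,\mathrm{Cov}(z_t^*))+2\,\mathrm{tr}((\Sigma Q)^2)=O(d_x).$$

Since $u_t-Kx_t=g_t-Ke_t$, completing the square gives
$$\mathbb Ec_t=\mathrm{tr}(P\Sigma_w)+\mathbb E\|g_t-Ke_t\|_\Psi^2+\mathbb E\|x_t\|_P^2-\mathbb E\|x_{t+1}\|_P^2.$$
Thus $J(\pi^*)=\mathrm{tr}(P\Sigma_w)+\mathbb E\|Ke_t\|_\Psi^2$, and
$$J(\pi^*)-J(\pi)=\liminf_T\big(V_T+\mathbb E\|x_T\|_P^2/T\big).$$
If $J(\pi)<\infty$, the averages of $\mathbb E\|u_t\|^2$ are bounded, and by stability so are those of $\mathbb E\|x_t\|^2$. Therefore $\liminf_T\mathbb E\|x_T\|_P^2/T=0$, and both inequalities follow. ∎

### 4.2 Noise pulses

We construct short noise sequences that move the state and then return it to zero. Their effect on the cost may be spread over several steps. After passing to a subspace and weighting time geometrically, one step dominates.

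**Lemma 1.** *There are integers $1\le k\le\ell=O(1)$ and $d'\ge2^{-\ell}d_x$, a number $\lambda\in(0,1)$, and $d_x\times d'$ matrices $D_j,N_j$ of norm $O(1)$ such that*
$$D_0=D_{\ell+1}=0,\qquad D_{j+1}=AD_j+\Sigma_w^{1/2}N_j\quad(0\le j\le\ell),$$
*and the matrices $H_j:=D_j^\top QD_j$ satisfy*
$$H_k=I,\qquad\sum_{j\ne k}\lambda^{j-k}\|H_j\|\le\tfrac12. \tag{4.1}$$

*Proof.* Since $\|A^j\|\le\alpha\rho^j$, there is $h=O(1)$ for which the $h$-step Gramians of $(A,\Sigma_w^{1/2})$ and $(A,Q^{1/2})$ are at least $\kappa^2I/2$.

Given $\xi\in\mathbb R^{d_x}$, use the minimum-norm noise input to steer $0$ to $\xi$ in $h$ steps. Let the system run freely for $h$ steps, and steer it back to $0$ in another $h$ steps. With $\ell=3h-1$, this gives square matrices $\tilde D_j,\tilde N_j$ of norm $O(1)$ that obey the required recursion. The free run shows that $\tilde H_j:=\tilde D_j^\top Q\tilde D_j$ satisfy $\sum_j\tilde H_j\succeq\kappa^2I/2$.

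Choose $b=O(1)$ with $b\ge\kappa^2$ and $b\ge\max_j\|\tilde H_j\|$. Define thresholds $\tau_1\le\dots\le\tau_\ell$, all $\Omega(1)$, by
$$\tau_\ell=\frac{\kappa^2}{4\ell},\qquad\tau_{j-1}=\frac{\tau_j}{4\ell}\Big(\frac{\tau_j}{8b}\Big)^\ell.$$
Start from $E_0=\mathbb R^{d_x}$. At stage $j$, diagonalize the quadratic form $\tilde H_j$ on $E_{j-1}$. If at least half of its eigenvalues are at least $\tau_j$, stop, set $k=j$, and let $E$ be the span of their eigenvectors. Otherwise let $E_j$ be the span of the eigenvectors with eigenvalues below $\tau_j$.

The procedure stops by stage $\ell$. If it did not, a unit vector $\xi\in E_\ell$ would satisfy $\sum_j\xi^\top\tilde H_j\xi\le\ell\tau_\ell<\kappa^2/2$. Each stage keeps at least half of the dimension, so $d':=\dim E\ge2^{-\ell}d_x$.

Choose $W$ with range $E$ and $W^\top\tilde H_kW=I_{d'}$, so that $\|W\|^2\le1/\tau_k$. Set $D_j=\tilde D_jW$, $N_j=\tilde N_jW$ and $\lambda=\tau_k/(8b)$. The terms of (4.1) with $j>k$ sum to at most $2\lambda b/\tau_k=1/4$. For $j<k$ we have $E\subseteq E_j$, so $\|H_j\|\le\tau_{k-1}/\tau_k=\lambda^\ell/(4\ell)$. These terms also sum to at most $1/4$. ∎

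### 4.3 Joint density of the costs

Fix $T$. Let $o_t=\tilde x_t+\nu_t$, where the $\nu_t\sim\mathcal N(0,I)$ are independent of each other and of everything else. These noisy copies appear only in the analysis. Define
$$\mathcal H=\sigma(\zeta,\ \tilde y_{\le T-1},\ o_{0:T-1}).$$
Given $\mathcal H$, the vector $\tilde x_{0:T-1}$ is Gaussian with a deterministic covariance $\Lambda$.

In this subsection we assume $q:=d'/(8\ell+8)\ge1$. This fails only when $d_x=O(1)$. We begin with inputs that are fixed in advance.

**Lemma 2.** *Let $X=(X_0,\dots,X_{T-1})$ be Gaussian with covariance $\Lambda$ and any mean. For $n\le T$, $\theta\in\mathbb R^n$, and deterministic $\omega$ and $m=(m_t)$, put*
$$\varphi_n(\omega,\theta,m)=\mathbb E\exp\Big(\mathrm i\langle\omega,X\rangle+\mathrm i\sum_{t=0}^{n-1}\theta_t\|X_t+m_t\|_Q^2\Big).$$
*There are functions $F_n$ and a number $M=O(\sigma_v^{-2}d_x^{-1/2})$ such that*
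$$|\varphi_n(\omega,\theta,m)|\le F_n(\theta)\quad\text{for all }\omega,m,\qquad(2\pi)^{-n}\int F_n\le M^n.$$

*Proof.* Represent $w_t$ and $v_t$ as $\Sigma_w^{1/2}$ and $\Sigma_v^{1/2}$ times standard Gaussian vectors. Collect these vectors and the $\nu_t$ in one standard Gaussian sequence $\mathbf n$.

A *pulse at $t$* with amplitude $\xi_t\in\mathbb R^{d'}$ makes the following changes at time $t+j-k$, for $0\le j\le\ell$. It adds $\Sigma_w^{1/2}N_j\xi_t$ to $w$, subtracts $CD_j\xi_t$ from $v$, and subtracts $D_j\xi_t$ from $\nu$. By Lemma 1, it adds $D_j\xi_t$ to $\tilde x_{t+j-k}$ and changes no other state. It leaves $\tilde y$ and $o$ unchanged.

Fix a residue class $\mathcal R\subseteq\{0,\dots,n-1\}$ modulo $\ell+1$. Pulses at the times in $\mathcal R$ occupy disjoint windows. The linear map $\mathcal P$ from their amplitudes to the change in $\mathbf n$ therefore has norm at most $1/\gamma$, for some $\gamma=\Omega(\sigma_v)$ that does not depend on $\mathcal R$.

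Since $\gamma^2\mathcal P\mathcal P^\top\preceq I$, we can realize $\mathbf n$ as $\mathbf n'+\gamma\mathcal P\xi$, where $\xi$ is standard Gaussian and independent of the Gaussian sequence $\mathbf n'$. The pair $(\tilde y,o)$ is a function of $\mathbf n'$ alone. Hence $\Lambda$ dominates the covariance of the state change caused by pulses with amplitudes $\gamma\xi_t$. We may thus write $X$ as this change plus an independent Gaussian vector $X'$.

Given $X'$, the phase in $\varphi_n$ is an affine function of $\xi$ plus
$$\gamma^2\sum_{t\in\mathcal R}\xi_t^\top S_t(\theta)\xi_t,\qquad S_t(\theta):=\sum_j\theta_{t+j-k}H_j,$$
where $\theta$ is extended by zeros. Diagonalizing each $S_t$ and evaluating the Gaussian integrals gives
$$|\varphi_n|\le\prod_{t\in\mathcal R}\det\big(I+4\gamma^4S_t(\theta)^2\big)^{-1/4}.$$

Let $\phi_t(\theta)$ be the $\lceil d'/2\rceil$th largest eigenvalue of $S_t(\theta)$. At least $d'/2$ eigenvalues have modulus at least $|\phi_t(\theta)|$. Taking the geometric mean of the bounds for the $\ell+1$ residue classes yields
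$$|\varphi_n|\le F_n(\theta):=\prod_{t=0}^{n-1}\big(1+4\gamma^4\phi_t(\theta)^2\big)^{-q}.$$

To integrate $F_n$, we use the median eigenvalues $\phi=(\phi_t)$ as coordinates. Let $\|\theta\|_*=\max_t\lambda^{-t}|\theta_t|$. Since $H_k=I$, the number $\phi_t(\theta)-\theta_t$ is the median eigenvalue of $\sum_{j\ne k}\theta_{t+j-k}H_j$. By Weyl's inequality and (4.1), $\phi-\mathrm{id}$ is $\frac12$-Lipschitz in $\|\cdot\|_*$.

It follows that $\phi$ is a bijection with a $2$-Lipschitz inverse. A map that is $2$-Lipschitz in a norm on $\mathbb R^n$ increases volume by at most $2^n$. Using $(1+x^2)^q\ge1+qx^2$, we obtain
$$\int F_n\le2^n\Big(\int_{\mathbb R}(1+4\gamma^4x^2)^{-q}\,dx\Big)^n\le\Big(\frac{\pi}{\gamma^2\sqrt q}\Big)^n.$$
Take $M=1/(2\gamma^2\sqrt q)$ and recall that $q=\Omega(d_x)$. ∎

An adaptive policy cannot concentrate the costs any further. This is an instance of the likelihood principle, but it needs care because a policy may depend discontinuously on exact measurements.

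**Proposition 2.** *Under every cost-aware policy, the conditional law of $s_{0:T-1}$ given $\mathcal H$ has a density bounded by $M^T$.*

*Proof.* Condition on $\mathcal H$ and let $X=\tilde x_{0:T-1}$. By (2.2), each $m_t$ is now a Borel function of the earlier costs.

First regard $m$ as a free parameter, and define
$$\hat\mu_n(\omega;s,m)=(2\pi)^{-n}\int e^{-\mathrm i\langle\theta,s\rangle}\varphi_n(\omega,\theta,m)\,d\theta.$$
By Lemma 2 and dominated convergence, this function is jointly continuous and bounded by $M^n$.

For fixed $m$ and almost every $s$, Fourier inversion identifies it as the Fourier transform of a finite measure $\mu_n(dx;s,m)$. This measure is the density of the first $n$ costs at $s$, multiplied by the conditional law of $X$ given those costs. By Lévy's continuity theorem, $\hat\mu_n$ is the transform of a finite measure for *every* $(s,m)$, and that measure is weakly continuous in $(s,m)$.

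Let $\chi(x,s_n)$ be continuous with compact support. For fixed $m$ and almost every $s_{<n}$, the tower property gives
$$\int\chi\big(x,\|x_n+m_n\|_Q^2\big)\,\mu_n(dx;s_{<n},m_{<n})=\iint\chi(x,s_n)\,\mu_{n+1}(dx;s_{\le n},m_{\le n})\,ds_n.$$
Both sides are continuous in $s_{<n}$. The identity therefore holds for every $(s_{<n},m)$. As an identity of finite measures, it extends to bounded Borel $\chi$.

We may now substitute the policy's choices $m=m(s)$. By induction on $n$, the joint law of $(X,s_{<n})$ under the policy is $\mu_n(dx;s,m(s))\,ds$. The density of the costs is $\hat\mu_T(0;s,m(s))\le M^T$. ∎

### 4.4 Proof of Theorem 1

We may assume $J(\pi)<\infty$. By Proposition 1, it suffices to bound $V_T$ for every $T$. Completing the square gives $V_T\le\mathbb E\|Ke_t\|_\Psi^2=O(d_x)$. This also settles the case $q<1$, so assume $q\ge1$. Let
$$U=\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|_\Psi^2,\qquad \mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\big\|\mathbb E[e_t\mid\mathcal I_t]\big\|^2.$$

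**A reference law.** For $1\le t<T$, let $\iota_t=\mathrm{Cov}(i_t)^{-1/2}i_t$. Let $\iota_T$ be the residual of $o_{0:T-1}$ given $\mathcal G_{T-1}$, normalized in the same way. These vectors are independent standard Gaussians, independent of $\mathcal I_0$. Together with $\mathcal I_0$ they generate $\mathcal H$.

Given $\mathcal I_0$, list the variables in the order
$$s_0,\ \iota_1,\ s_1,\ \dots,\ \iota_{T-1},\ s_{T-1},\ \iota_T.$$
The information preceding $s_t$ is exactly $\mathcal I_t$. Let $\mathbb P$ be the true law, and define $\mathbb Q$ as follows. It agrees with $\mathbb P$ on $\mathcal I_0$. Given its predecessors, each $\iota_t$ is standard Gaussian. Given its predecessors, each $s_t$ has the Laplace distribution with center $\|z_t\|_Q^2+\mathrm{tr}(\Sigma Q)$ and scale $\beta:=\sqrt{d_x(1+U)}$.

**Upper bound on the divergence.** By (2.5), $\mathbb E|r_t|=O(\sqrt{d_x})(1+\|\Delta_t\|_{L^2})$. By (2.4) and Proposition 1, the average of $\mathbb E\|\Delta_t\|^2$ is $O(U)$. So the average of $\mathbb E|r_t|$ is $O(\beta)$.

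The Gaussian factors cancel in $d\mathbb P/d\mathbb Q$, leaving the density of the costs given $\mathcal H$ divided by the Laplace densities. Proposition 2 gives
$$\begin{aligned}\frac1T\mathrm{KL}(\mathbb P\|\mathbb Q)&\le\log(2\beta M)+\frac1{T\beta}\sum_t\mathbb E|r_t|\\&\le2\log\frac1{\sigma_v}+\frac12\log(1+U)+O(1).\end{aligned} \tag{4.2}$$

**Lower bound on the divergence.** Let $\bar\iota_j$ be the mean of $\iota_j$ given its predecessors under $\mathbb P$. By the Donsker–Varadhan inequality, a law with mean $a$ has divergence at least $\|a\|^2/2$ from the standard Gaussian. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac12\sum_{j=1}^T\mathbb E\|\bar\iota_j\|^2. \tag{4.3}$$

The vector $e_t+\nu_t=o_t-\mathbb E[\tilde x_t\mid\mathcal G_t]$ is linear in $(\tilde y_{\le T-1},o_{0:T-1})$ and independent of $\mathcal G_t$. Hence
$$e_t+\nu_t=\sum_{j>t}\Gamma_{tj}\iota_j$$
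for a deterministic block matrix $\Gamma$ with $\Gamma_{tj}=0$ when $j\le t$. The matrix $\Gamma\Gamma^\top$ is the covariance of $(e_t+\nu_t)_{0\le t<T}$. By (2.3),
$$\|\Gamma\|^2\le1+2\|\Sigma\|\sum_{k\ge0}\|\bar A^k\|=O(1).$$

The noise $\nu_t$ is independent of $\mathcal I_t$, and $\mathcal I_t$ precedes every $\iota_j$ with $j>t$. Thus $\mathbb E[e_t\mid\mathcal I_t]=\mathbb E[(\Gamma\bar\iota)_t\mid\mathcal I_t]$. Jensen's inequality, (4.2) and (4.3) yield
$$\mathcal E\le\frac{2\|\Gamma\|^2}{T}\mathrm{KL}(\mathbb P\|\mathbb Q)=O\big(\log(2/\sigma_v)+\log(1+U)\big).$$

**Paying for probing.** Since $g_t$ is $\mathcal I_t$-measurable,
$$V_T\le O(\sqrt{U\mathcal E})-U\le O(\mathcal E)-\frac U2\le O(\log(2/\sigma_v))+O(\log(1+U))-\frac U2.$$
The last two terms sum to at most $O(1)$ for every $U\ge0$. This proves the theorem. ∎

### 4.5 Proof of Theorem 2

Write $\sigma=\sigma_v$. The control Riccati equation gives
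$$P=\mathrm{diag}\Big(\frac\mu{1+\mu}I,\ I\Big),\qquad Kx=\Big[0;\ -\frac a{1+\mu}\Big].$$
The matrix $\Psi$ is block diagonal with second block $(1+\mu)I$. All our policies have $u'=0$, so the $a_t$ are i.i.d. standard Gaussian vectors. We identify $g_t$ with its second block.

**The filter.** Here $\tilde y_t=a_{t-1}-a_t/2+v_t$. Let $\hat a_t=\mathbb E[a_t\mid\mathcal G_t]$ and $\varepsilon_t=a_t-\hat a_t$, and write $\mathrm{Cov}(\varepsilon_t)=pI$. The innovation is $i_t=\varepsilon_{t-1}-a_t/2+v_t$, with covariance $\varsigma I$ for $\varsigma=p+\frac14+\sigma^2$. With $\lambda=1/(2\varsigma)$,
$$\hat a_t=-\lambda i_t,\qquad\varepsilon_t=\lambda\varepsilon_{t-1}+(1-\lambda/2)a_t+\lambda v_t,\qquad p=1-\frac1{4\varsigma}. \tag{4.4}$$
The last equation gives $\varsigma=1+\sigma^2/p$. Hence $p\in[\frac34,1]$, $\varsigma\in[1,\frac94]$ and $\lambda\in[\frac29,\frac12]$. Moreover, $p\to\frac34$ as $\sigma\to0$.

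We have $\bar A[a;b]=[\lambda a;(1-p/\varsigma)a]$, so $\|\bar A^k\|\le3\cdot2^{-k}$. Also $A^2=0$ and $B=I$, and the Gramians of $(A,\Sigma_w^{1/2})$ and $(A,Q^{1/2})$ equal $I$. The smallest singular value of $[C;CA]$ exceeds $1/2$. This verifies Assumption 1.

**Old costs measure the current error.** For $l\ge2$, define
$$\varepsilon_{t,l}=2^l\big(a_{t-l}-\mathbb E[a_{t-l}\mid\mathcal G_t]\big),\qquad h_{t,l}=\mathbb E[a_{t-l}\mid\mathcal G_t]-\frac{\hat a_{t-l}}{1+\mu}.$$
These Gaussian vectors are jointly i.i.d. across their $n$ coordinates. The $h_{t,l}$ are $\mathcal G_t$-measurable, while $\varepsilon_t$ and the $\varepsilon_{t,l}$ are independent of $\mathcal G_t$. At any time $t\ge l-1$, the policy knows
$$s_{t-l+1}=\|h_{t,l}+g_{t-l}+2^{-l}\varepsilon_{t,l}\|^2. \tag{4.5}$$

Iterate $a_{t-1}=a_t/2+\tilde y_t-v_t$ and subtract conditional means given $\mathcal G_t$. This proves the first statement below, and (4.4) proves the second:
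$$\mathrm{Cov}(\varepsilon_{t,l}-\varepsilon_t)\preceq4^{l+1}\sigma^2I,\qquad\mathbb E[\varepsilon_t\varepsilon_{t,l}^\top]=2^l\,\mathbb E[\varepsilon_t\varepsilon_{t-l}^\top]=p\varsigma^{-l}I. \tag{4.6}$$

The vector $h_{t,l}$ is a linear combination of $i_{t-l},\dots,i_t$. Its first two coefficients are $-\lambda\mu/(1+\mu)$ and $p/\varsigma$. In particular, each coordinate has variance at least $p^2/\varsigma\ge1/4$.

In a fixed coordinate, the sequence $(h_{t,l})_l$ has covariance at most $\frac94I$. Indeed, it is a conditional expectation of a standard white sequence, minus a white sequence of variance at most $1/4$.

**Part (a).** Let $\mu=1$ and $k=\max\{1,\min\{n,\lfloor\log_4(1/\sigma)\rfloor\}\}$. We use the lags $2\le l\le k+1$, for which $4^l\sigma\le16$ and $l\sigma^2\le2$. By (4.6),
$$\|\varepsilon_{t,l}-\varepsilon_t\|_{L^4}=O(2^{-l}\sqrt n),\qquad p\varsigma^{-l}\ge\tfrac34e^{-8/3}\ge\tfrac1{20}.$$

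From (4.5), the policy can compute
$$r_{t,l}:=2^{l-1}\big(s_{t-l+1}-\|h_{t,l}+g_{t-l}\|^2-4^{-l}\mathbb E\|\varepsilon_{t,l}\|^2\big)=r^*_{t,l}+\langle g_{t-l},\varepsilon_{t,l}\rangle,$$
where
$$r^*_{t,l}:=\langle h_{t,l},\varepsilon_{t,l}\rangle+2^{-l-1}\big(\|\varepsilon_{t,l}\|^2-\mathbb E\|\varepsilon_{t,l}\|^2\big).$$
Put $\xi_{t,l}=\langle h_{t,l},\varepsilon_t\rangle$. Since $h_{t,l}$ is independent of $(\varepsilon_t,\varepsilon_{t,l})$,
$$\mathbb E[\xi_{t,l}r^*_{t,l}]\ge n/80,\qquad\|\xi_{t,l}\|_{L^2}+\|r^*_{t,l}\|_{L^4}=O(\sqrt n). \tag{4.7}$$

For constants $\eta,\beta>0$, set $g_t=0$ for $t<k$, and afterwards
$$g_t=-\frac\eta n\sum_{l=2}^{k+1}h_{t,l}\,\psi_{\beta\sqrt n}(r_{t,l}).$$
The $n\times k$ matrix with columns $h_{t,l}$ has i.i.d. Gaussian rows with covariance at most $\frac94I$. As $k\le n$, its operator norm is $O(\sqrt n)$ in $L^4$. Clipping then gives $\|g_t\|_{L^4}=O(\eta\beta\sqrt k)$.

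We must control the effect of earlier corrections on the measurements. By (4.4), $\varepsilon_t-\lambda^l\varepsilon_{t-l}$ is independent of $g_{t-l}$ and has covariance at most $I$. It differs from $\varepsilon_{t,l}$ by $O(2^{-l}\sqrt n)$ in $L^4$. Therefore
$$\sum_l\|r_{t,l}-r^*_{t,l}\|_{L^2}=O(\eta\beta\sqrt k)\sum_l(1+2^{-l}\sqrt n)=O(\eta\beta k\sqrt n).$$
Combining this with (1.2) and (4.7),
$$-\mathbb E\langle g_t,\varepsilon_t\rangle=\frac\eta n\sum_l\mathbb E\big[\xi_{t,l}\,\psi_{\beta\sqrt n}(r_{t,l})\big]\ge\eta k\Big(\frac1{80}-O(\beta^{-1}+\eta\beta)\Big).$$

The summand of $V_T$ is $-2\mathbb E\langle g_t,\varepsilon_t\rangle-2\mathbb E\|g_t\|^2$, and $\mathbb E\|g_t\|^2=O(\eta^2\beta^2k)$. Take $\eta=\beta^{-3}$ with $\beta$ a large absolute constant. The summand is then $\Omega(k)$ for all $t\ge k$, and Proposition 1 proves (a).

**Part (b).** We have $J(\pi^*)=n(\mu+p)/(1+\mu)$, which gives the first limit. No policy beats the full-state optimum $\mathrm{tr}(P\Sigma_w)=n\mu/(1+\mu)$. It remains to approach this value.

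Fix an integer $N$, and set $g_t=0$ when $N\mid t$ or $t\le(n+2)N$. At any other time, take the $n+1$ smallest lags $l\ge2$ with $N\mid t-l$. For these lags, (4.5) and (4.6) give
$$4^l\big(s_{t-l+1}-\|h_{t,l}\|^2\big)=2^{l+1}\langle h_{t,l},\varepsilon_t\rangle+\|\varepsilon_t\|^2+o(1),$$
where the error tends to zero in $L^1$ as $\sigma\to0$. Subtracting the first equation from the others leaves $n$ approximate linear equations for $\varepsilon_t$.

The coefficients of the selected $h_{t,l}$ on the selected $i_{t-l}$ form a triangular matrix. Uniformly in $\sigma$, its entries are bounded and its diagonal is bounded away from zero. The matrix of our linear system therefore has i.i.d. Gaussian columns with covariance bounded below. Its inverse is bounded in probability.

The solution thus differs from $\varepsilon_t$ by $o(1)$ in probability. This is uniform in $t$, because the joint law depends only on $t$ modulo $N$. Let $\hat\varepsilon_t$ be the projection of the solution onto the ball of radius $N$, and play $g_t=-\hat\varepsilon_t/(1+\mu)$. Proposition 1 and uniform integrability give
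$$\limsup_{\sigma\to0}J(\pi)\le\frac{n\mu}{1+\mu}+\frac nN+\mathbb E\big[\|a_0\|^2\mathbf 1\{\|a_0\|>N\}\big].$$
Letting $N\to\infty$ completes the proof. ∎

### 4.6 Proof of Theorem 3

In this subsection, $O'(\cdot)$ may hide dependence on the particular problem, including its dimensions.

**Part (a).** Assume $f>0$, take $j,\eta,\tau$ as in Algorithm 1, and put $\bar g_{t+j}=\eta G_jz_t^*\psi_\tau(r_t)$. We prove a robust statement that also serves for (c). If a cost-aware policy has $g_t\in L^{16}$ for all $t$ and $\limsup_t\|g_t-\bar g_t\|_{L^{16}}\le\delta\le1$, then
$$J(\pi^*)-J(\pi)\ge\epsilon f^2/d_x-O'(\delta). \tag{4.8}$$
Part (a) is the case $g_t=\bar g_t$. All norms in this argument are upper limits over $t$.

Since $\eta\tau=1/f$ and $\|G_jz_t^*\|_{L^{16}}=O(f)$, the vectors $\bar g_t$, $g_t$ and $\Delta_t$ are $O(1)$ in $L^{16}$. By (2.5) and Hölder's inequality, $\|r_t\|_{L^8}=O(\sqrt{d_x})$. This improves the first bound to
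$$\|\bar g_t\|_{L^4}=O(\eta f\sqrt{d_x}).$$
Using (2.4) and (2.5) again gives $\|r_t-r_t^*\|_{L^2}=O(\epsilon f)+O'(\delta)$. Since $d_x/\tau=\epsilon f$, inequality (1.2) gives the same bound for $\|\psi_\tau(r_t)-r_t^*\|_{L^2}$.

Let $\xi_t=\langle G_jz_t^*,K\bar A^je_t\rangle_\Psi$. Independence of $z_t^*$ and $e_t$ gives $\|\xi_t\|_{L^2}=O(f)$ and $\mathbb E[\xi_tr_t^*]=2f^2$. By (2.3), $e_{t+j}-\bar A^je_t$ is independent of $\bar g_{t+j}$. Hence
$$\liminf_t\mathbb E\langle\bar g_{t+j},Ke_{t+j}\rangle_\Psi=\eta\liminf_t\mathbb E[\xi_t\psi_\tau(r_t)]\ge\eta f^2(2-O(\epsilon))-O'(\delta).$$
Also $\limsup_t\mathbb E\|\bar g_t\|_\Psi^2=O(\epsilon\eta f^2)$. Therefore $\liminf_TV_T\ge\eta f^2(4-O(\epsilon))-O'(\delta)$. For a small enough constant $\epsilon$, Proposition 1 yields (4.8).

**Part (b).** By the Cayley–Hamilton theorem, $G_j=0$ for all $j\ge1$. By (2.3), $Ke_t$ is uncorrelated with $Qe_{t'}$ for every $t'<t$. It is also uncorrelated with $\tilde y_{\le t}$. Since these variables are jointly Gaussian, $Ke_t$ is independent of $(\zeta,\tilde y_{\le t},Q\tilde x_{<t})$.

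By (2.2) and induction, these variables determine $\mathcal I_t$. Thus $\mathbb E\langle g_t,Ke_t\rangle_\Psi=0$ and $V_T\le0$, so $\mathcal V=0$. The stated equivalence follows from this and (a).

**Part (c): identification.** The set of models satisfying Assumption 1 is compact, and the Riccati solutions and the moments (3.1) are continuous on it. By ergodicity, the empirical moments converge almost surely. It therefore suffices to consider a subsequence along which the selected lag is constant and the selected models converge. The limit model has the true moments.

Let $\Phi_c$ and $\Phi_o$ be the controllability and observability matrices of $(A,B,C)$. Let $X$ be the stationary state covariance under exploration. By the system equations and Isserlis' formula, the first five moments in (3.1) are
$$\Phi_o\Phi_c,\qquad\Phi_oA\Phi_c,\qquad2\Phi_c^\top Q\Phi_c,\qquad2\Phi_oXQ\Phi_c,\qquad\Phi_oAXC^\top.$$
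The first two determine $(A,B,C)$ up to a change of coordinates (Ho and Kalman, 1966). Such a change does not affect the actions of Algorithm 1. In common coordinates, the other three determine $Q$, $XQ$ and $AXC^\top$. Observability of $(A,Q^{1/2})$ makes $[A;Q]$ injective, so $XC^\top$ is determined too.

Together with $\mathbb E[y_ty_t^\top]$, these matrices determine all covariances among past observations and inputs, and their covariances with $x_t$. They consequently determine $z_t$ as a function of that past. Hence they determine $L$, $\mathrm{Cov}(i_t)$ and $\Sigma Q=(X-\mathrm{Cov}(z_t))Q$. So every parameter used by Algorithm 1 converges to its true value, and the selected lag maximizes $f_j$.

**Part (c): robustness.** Let $\delta$ be the largest error in these parameters, and mark the quantities computed by $\hat\pi_T$ with hats. Put $\Xi_t=\|\hat z_t\|+\|\hat z_t^*\|+\|u_t\|+\|y_{t+1}\|$. Subtracting the true recursions gives
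$$\begin{aligned}\hat z_{t+1}-z_{t+1}&=\bar A(\hat z_t-z_t)+O'(\delta\,\Xi_t),\\ \hat z^*_{t+1}-z^*_{t+1}&=(A+BK)(\hat z^*_t-z^*_t)-LCA(\hat z_t-z_t)+O'(\delta\,\Xi_t).\end{aligned}$$
Because the prediction error is clipped,
$$\|g_t\|=O'\big(\|\hat z_t-z_t\|+\|\hat z^*_{t-j}\|+\delta\,\Xi_t\big).$$

Let $Y_t=\max_{0\le t'\le t}\|\Xi_{t'}\|_{L^{48}}$, which is finite. Stability of $\bar A$ and $A+BK$ bounds, in turn, the two differences, $g$, $\Delta$ and $\Xi$ up to time $t$ by $O'(1+\delta Y_t)$ in $L^{48}$. For small $\delta$, this forces $\sup_tY_t=O'(1)$.

The two differences then have upper limit $O'(\delta)$ in $L^{48}$, and so does $\hat r_t-r_t$ in $L^{24}$. Clipping is Lipschitz in both its argument and its level. Hölder's inequality therefore gives $\limsup_t\|g_t-\bar g_t\|_{L^{16}}=O'(\delta)$. Since $\delta\to0$ along the subsequence, (4.8) proves (c). ∎

## 5 Additional discussion on costs as observations

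The idea that rewards can refine a belief state is not new; see Izadi and Precup (2005) for finite partially observed models. In control, Alspach (1972) and Kjellqvist (2023) design dual controllers for an integrator whose square or magnitude is measured. For bilinear observations, Sattar et al. (2025) show that the separation principle fails, and Maynard-Zhang et al. (2026) compare open-loop, certainty-equivalent and optimal control. To our knowledge, the value of observing the cost in multivariable LQG control had not been quantified before.

Converting limited information into a lower bound on control cost is also an established approach (Tanaka et al., 2018; Kostina and Hassibi, 2019). Pacelli and Theodorou (2026) derive such bounds from the Gibbs variational principle, and our change of measure in §4.4 is in the same spirit. The difficulty specific to exact costs is to obtain a finite, dimension-free information bound in the first place. Lemmas 1 and 2 and Proposition 2 provide it, even when fresh process noise does not reach the next cost.

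The two uses of costs from the introduction behave very differently at constant sensor noise. As training targets, scalar costs suffice to learn a $d_x$-dimensional representation (Tian et al., 2026). As inputs, they improve its control performance by at most a constant, however large $d_x$ is. An improvement proportional to $d_x$ is possible only when the sensor noise is exponentially small in $d_x$, and Theorem 2 shows that it then occurs.

## 6 Concluding remarks

We determined how far the excess cost in cost-driven LQG control can be pushed below zero. Over problems with fixed regularity constants, the answer is of order $\min\{d_x,\log(2/\sigma_v)\}$. The improvement requires that costs remain observable when the policy is deployed.

Two points are left open. We did not optimize the dependence of Theorem 1 on $(\alpha,\rho,\kappa)$, and the thresholds in Lemma 1 make its constant large. In addition, Theorem 3(c) is asymptotic and uses a moment-matching estimator that we do not claim is computationally efficient. A finite-sample version within the quadratic regression framework would show how much data is needed before the excess cost turns negative.
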